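# Unavoidable Ascents of the Risk in Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a method for learning with augmented classes (LAC) can guarantee that more unlabeled data never increase its expected error. The guarantee is available when the mixture proportion θ of the known classes is given. We prove that it is lost, for every consistent learner, as soon as θ has to be estimated. If there are K known classes and θ is known to lie in a set Θ, the smallest achievable worst-case increase of the error is exactly

$$\sup_{\theta,t\in\Theta,\ \theta\le t}\ (1-\theta/t)\,\min\{2t,\ 1,\ (K+1)(1-t)\}.$$

Without prior knowledge of θ, the learning curve of any consistent learner can be forced arbitrarily close to any finite sequence of values in (0,1). We also characterize the sets Θ that allow eventually monotone learning, and the hypothesis classes for which the increase can be made arbitrarily small.

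## 1. Introduction

A learning system deployed in an open environment meets classes for which it has seen no labels. It also receives a steady supply of unlabeled data from that environment. One would like to retrain on this supply with the assurance that the system will not get worse.

This paper examines that assurance for learning with augmented classes (Da et al., 2014). Zhang et al. (2019, 2020) model the testing distribution as a mixture of known and new classes with proportion θ. They rewrite the testing risk in terms of labeled and unlabeled data, and minimize the resulting estimator with their EULAC algorithm. A main message of their work is that additional unlabeled data help: their error bound decreases, and in experiments EULAC improves while a competing method stagnates or deteriorates. The bound treats θ as given, whereas the algorithm begins by estimating it. We therefore ask: *can any consistent learner that has to estimate θ guarantee that more unlabeled data do not hurt?*

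There are reasons to expect a positive answer. Supervised classification has Bayes-consistent learners whose expected error never increases (Pestov, 2022; Bousquet et al., 2022). LAC with a given θ reduces to supervised classification. Finally, θ can be estimated consistently under a standard identifiability condition.

The answer is nevertheless negative. Suppose the data so far suggest a proportion t, under which the new class is nearly tied with a known class on a large region. As finer structure becomes visible, a consistent learner must reverse its decisions on that region, and it can be made to do so repeatedly. Under t these reversals cost almost nothing. However, a rare set that has not yet been sampled may show that the true proportion is θ < t. In that case the region was never tied, and each reversal changed the error by a constant.

Our results are the following.

1. We show that every consistent learner can be forced to follow a prescribed learning curve within an explicit range, even with the labeled sample size held fixed (Theorem 1).
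2. We determine the smallest achievable worst-case increase of the error for every K and Θ, and give a learner that attains it (Theorem 2).
3. We characterize when two relaxations remove the obstruction: asking for monotonicity only at large sample sizes (Theorem 3), and competing only with a hypothesis class (Theorem 4).

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 defines the ascent and presents our learner. Section 5 states the theorems, and Section 6 evaluates them on examples.

## 2. Related Work

The class shift condition and the rewritten LAC risk are due to Zhang et al. (2019, 2020), who build on learning from positive and unlabeled data (du Plessis et al., 2014). Shu et al. (2023) extend the estimator to arbitrary losses. Sanderson and Scott (2014) obtain consistency for multi-class anomaly rejection with estimated proportions. These works bound the error or identify its limit, which leaves the shape of the learning curve open.

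Mixture proportion estimation is a case of one-sided inference in the sense of Donoho (1988). Blanchard et al. (2010) show that θ has consistent distribution-free upper confidence bounds but no nontrivial lower ones. Ramaswamy et al. (2016) obtain rates under a separability condition. Our upper estimates, and our way of lowering θ on a rare set, follow the ideas of Blanchard et al. One-sidedness alone does not force a large increase of the error, as Theorem 4(i) shows.

Monotone learning is the closest topic. Devroye et al. (1996) asked whether a universally consistent classifier can have a monotone expected error. Pestov (2022) constructed one for two classes. Bousquet et al. (2022) showed that every supervised multi-class learner can be made monotone. We borrow nested histograms from the former, and a vanishing admixture of random guesses from the latter. Non-monotone curves are known for particular methods, as functions of the sample size (Loog et al., 2019), the dimension (Chen et al., 2021), or the amount of unlabeled data (Dang et al., 2026). Our lower bounds apply to all consistent learners.

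Kelly and Mayo-Wilson (2010) force consistent causal discovery methods to reverse their conclusions repeatedly, using a chain of nearly indistinguishable distributions. Our lower bound also uses such a chain. Reversals alone cannot rule out monotone classification, since they can be forced in the supervised setting too. The additional step is to make all of them costly at once by changing the proportion at the end of the chain.

## 3. Problem Statement

**LAC Problem.** Let $\mathcal X=\mathbb R^d$. The labels are the known classes $[K]=\{1,\dots,K\}$, with $K\ge1$, and the new class $nc$. A *problem* $Q$ consists of a distribution $P_{tr}$ on $\mathcal X\times[K]$, a distribution $P_{new}$ on $\mathcal X\times\{nc\}$, and a proportion $\theta\in(0,1)$. The class shift condition defines the testing distribution

$$P_{te}=\theta P_{tr}+(1-\theta)P_{new}.$$

A classifier $g$ has risk $R(g)=P_{te}(g(x)\ne y)$, and $R^*(Q)$ is the Bayes risk. Let $\nu$ and $\mu$ be the feature marginals of $P_{tr}$ and $P_{te}$. Every triple $(P_{tr},\mu,\theta)$ with $\mu\ge\theta\nu$ determines a problem.

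A *learner* is a measurable, possibly randomized rule. It receives $n_l$ examples from $P_{tr}$ and $n_u$ points from $\mu$, all independent, and returns a classifier $\hat g$. Its *learning curve* is $L_Q(n_l,n_u)=\mathbb E\,R(\hat g)$.

**Identifiability.** Following Blanchard et al. (2010), we call a problem *identifiable* if

$$\theta=\inf\{\mu(B)/\nu(B):\ \nu(B)>0\}.$$

It is *anchored* if the infimum is attained, that is, if some set of positive training mass carries no mass of the new class.

Prior knowledge is a nonempty set $\Theta\subseteq(0,1)$. Let $\mathcal Q_\Theta$ be the family of identifiable problems with $\theta\in\Theta$. A learner is *$\Theta$-consistent* if, for each $Q\in\mathcal Q_\Theta$, we have $L_Q(n_l,n_u)\to R^*(Q)$ as $\min(n_l,n_u)\to\infty$.

**Notations.** The *acceptance region* of $g$ is $\{g\ne nc\}$. Total variation distance is $\mathrm{TV}(P,P')=\sup_B|P(B)-P'(B)|$. Hats mark empirical quantities. All sets and classifiers are Borel.

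## 4. Our Proposal

We first define the quantity to be minimized. We then treat the ideal case of a known proportion, and finally give a learner for the general case.

### 4.1 Problem Refinement

**Definition 1 (Ascent).** The *ascent* of a learner over $\Theta$ is

$$\sup_{Q\in\mathcal Q_\Theta}\ \sup_{n_l}\ \sup_{n_u\le n_u'}\ \big[L_Q(n_l,n_u')-L_Q(n_l,n_u)\big].$$

The ascent is zero exactly when more unlabeled data never hurt. Our results involve the quantities

$$w_K(t)=\min\{2t,\ 1,\ (K+1)(1-t)\},\qquad \Delta_K(\Theta)=\sup_{\theta,t\in\Theta,\ \theta\le t}(1-\theta/t)\,w_K(t).\tag{1}$$

Note that $\Delta_K(\Theta)>0$ whenever $\Theta$ has at least two elements.

### 4.2 The Risk at a Wrong Proportion

For any $t\ge0$, define

$$R_t(g)=a(g)+t\,b(g),\qquad a(g)=\mu(g\ne nc),\qquad b(g)=\nu(g=nc)-P_{tr}(g(x)=y).$$

This is the rewritten LAC risk for the 0-1 loss, with $t$ in place of $\theta$. Both $a$ and $b$ have unbiased estimators, and $|b|\le1$.

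**Proposition 1.** *For every classifier $g$ and every $t\ge\theta$,*

$$R(g)=R_\theta(g)=\frac\theta t\,R_t(g)+\Big(1-\frac\theta t\Big)\,a(g).\tag{2}$$

**Remark 1.** Two classifiers that look equally good under $t$ differ in true risk by $1-\theta/t$ times the difference of their accepted masses. This explains the first factor in (1). The second factor, $w_K(t)$, measures how much mass can be tied between the new class and the best known class.

**An Ideal Case.** When $\theta$ is given, LAC can be simulated by a supervised problem. The construction is a multi-class form of the cost-sensitive reduction of du Plessis et al. (2014), and it lets us apply the theorem of Bousquet et al. (2022).

**Proposition 2.** *If $\Theta=\{\theta\}$, there is a $\Theta$-consistent learner whose learning curves are non-increasing in both sample sizes.*

### 4.3 Empirical Implementation

Suppose now that $\Delta=\Delta_K(\Theta)>0$. Fix finite algebras $\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots$ that together generate the Borel sets, and let $q_m$ be the number of atoms of $\mathcal B_m$. Put

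$$\delta_0=\frac{\Delta}{10K+24},\qquad \delta_m=8^{-m}\delta_0,\qquad N_0=0,\qquad N_m=\lceil4Kq_m\delta_m^{-4}\rceil\quad(m\ge1).$$

At stage $m$, empirical quantities use the first $N_m$ points of each sample. The proportion is estimated from above by

$$t_m=\max\big\{t\in\overline\Theta\cup\{0\}:\ t\hat\nu(B)\le\hat\mu(B)+2\delta_m\ \text{ for all }B\in\mathcal B_m\big\},\tag{3}$$

where $\overline\Theta$ is the closure of $\Theta$.

**Algorithm 1** (Minimum-ascent learner)

1. Let $m$ be the largest index with $N_m\le\min(n_l,n_u)$.
2. With probability $2^{-m}$, return a random constant classifier. It is $nc$ with probability $\Delta/2$, and a uniformly chosen known class otherwise.
3. Otherwise, compute $t_m$ by (3), and return a $\mathcal B_m$-measurable classifier $g_m$ minimizing $\hat R_{t_m}$.

The tolerance in (3) makes the estimates non-increasing across stages with high probability. The random guess absorbs the remaining estimation errors.

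## 5. Theoretical Analysis

We begin with the lower bound and the exact value of the ascent, and then consider the two relaxations. The proofs are in the appendices.

### 5.1 Arbitrary Learning Curves

For $0<\theta<t<1$, let $z=\min\{t,K(1-t)\}$ and define

$$I_K(\theta,t)=\Big(c,\ c+(1-\theta/t)\,w_K(t)\Big),\qquad c=\frac\theta t\,z+\Big(1-\frac\theta t\Big)(t-z).$$

In particular, $I_K(\theta,1/2)=(\theta,1-\theta)$.

**Theorem 1.** *Let $t\in\Theta$, $0<\theta<t$, $r_1,\dots,r_J\in I_K(\theta,t)$ and $\epsilon>0$. For every $\Theta$-consistent learner there are integers $u_1<\dots<u_J$ with the following property. For any integers $\ell_j\ge u_j$, some anchored problem $Q$ with proportion $\theta$ satisfies*

$$|L_Q(\ell_j,u_j)-r_j|\le\epsilon\qquad\text{for } j=1,\dots,J.$$

**Remark 2.** Taking all $\ell_j$ equal holds the labeled sample size fixed, while $\ell_j=u_j$ grows both samples together. The training distribution in the proof does not depend on the learner, so revealing $P_{tr}$ exactly would not help. The hard problems have densities that are constant on finitely many boxes.

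### 5.2 The Exact Ascent

**Theorem 2.** *For every $K\ge1$ and every nonempty $\Theta\subseteq(0,1)$, the minimum ascent of a $\Theta$-consistent learner is $\Delta_K(\Theta)$. It is attained by Algorithm 1 if $|\Theta|\ge2$, and by the learner of Proposition 2 otherwise. These learners in fact satisfy*

$$L_Q(n_l',n_u')\le L_Q(n_l,n_u)+\Delta_K(\Theta)\qquad\text{for all }Q\in\mathcal Q_\Theta,\ n_l\le n_l',\ n_u\le n_u'.$$

Thus a consistent learner that is never hurt by unlabeled data exists if and only if the proportion is known exactly.

### 5.3 Eventual Monotonicity

One might hope that increases occur only at small sample sizes. Call a learner *eventually monotone* if each $Q\in\mathcal Q_\Theta$ has an $N$ such that $L_Q(n_l,\cdot)$ is non-increasing on $[N,\infty)$ for all $n_l\ge N$.

Let $\mathcal P_\theta$ be the set of problems with proportion $\theta$ whose marginal $\mu$ has a Lebesgue density. It is a complete metric space under the total variation distance between testing distributions.

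**Theorem 3.** *An eventually monotone $\Theta$-consistent learner exists if and only if no $\theta\in\Theta$ is the limit of a strictly decreasing sequence in $\Theta$.*

*If $\theta\in\Theta$ is such a limit, fix any $\Theta$-consistent learner and any positive sequence $\epsilon_u\to0$. Then there is a dense $G_\delta$ set of problems $Q\in\mathcal P_\theta$ that are identifiable and satisfy*

$$\sup_{u'>u}\ \big[L_Q(u',u')-L_Q(u',u)\big]>\epsilon_u\qquad\text{for infinitely many }u.$$

**Remark 3.** When $\Theta$ is an open interval, the failure is therefore typical in the sense of Baire category. On a typical problem the increases never stop, and they exceed any vanishing sequence fixed in advance infinitely often.

### 5.4 Restricted Hypothesis Classes

Let $\mathcal G$ be a nonempty countable family of classifiers. A learner is *$(\Theta,\mathcal G)$-consistent* if $\limsup L_Q(n_l,n_u)\le\inf_{g\in\mathcal G}R(g)$ as $\min(n_l,n_u)\to\infty$, for all $Q\in\mathcal Q_\Theta$. It may return classifiers outside $\mathcal G$. Let $\Delta_K(\Theta,\mathcal G)$ be the infimum of the ascents of such learners.

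A family $\mathcal S$ of sets is *universal Glivenko–Cantelli* if $\sup_{S\in\mathcal S}|\hat P(S)-P(S)|\to0$ almost surely under i.i.d. sampling from every distribution $P$. No uniform rate is required.

**Theorem 4.** *Let $\mathcal S$ be the family of acceptance regions of $\mathcal G$.*

*(i) If $\mathcal S$ is universal Glivenko–Cantelli, then $\Delta_K(\Theta,\mathcal G)=0$.*

*(ii) Otherwise, $\frac{K+1}{2K}\,\Delta_K(\Theta)\le\Delta_K(\Theta,\mathcal G)\le\Delta_K(\Theta)$.*

**Remark 4.** The dichotomy depends only on how $\mathcal G$ detects the new class. Its way of separating the known classes may be arbitrarily complex. For $K=1$ the bounds in (ii) coincide, so every class has value either $0$ or $\Delta_1(\Theta)$.

### 5.5 Overview of Theoretical Results

An increase of constant size needs two ingredients together. An uncertain proportion makes apparent ties costly, and a rich family of acceptance regions lets ties be broken repeatedly in either direction.

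| | $\mathcal S$ universal Glivenko–Cantelli | All other $\mathcal S$ |
|---|---|---|
| Proportion known | ascent $0$ | ascent $0$ |
| Proportion uncertain | ascent arbitrarily small | ascent at least $\Delta_K(\Theta)/2$ |

These results do not contradict the bounds of Zhang et al. (2019), which concern a surrogate risk on a fixed ball with the true proportion.

## 6. Examples

Since the lower bounds concern all learners, we evaluate the formulas instead of reporting experiments.

**Size of the ascent.** The following values come from (1), rounded to three decimals.

| $\Theta$ | $K=1$ | $K=5$ |
|---|---|---|
| $[0.10,0.20]$ | 0.200 | 0.200 |
| $[0.45,0.55]$ | 0.164 | 0.182 |
| $[0.80,0.90]$ | 0.022 | 0.067 |
| $(0,1)$ | 1 | 1 |

**Oscillation.** Take $\Theta=(0,1)$, $t=1/2$ and $\theta=0.005$ in Theorem 1. For every consistent learner and every $J$, there is an anchored problem on which the expected error moves $J$ times from below 1% to above 99% as unlabeled data are added.

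**Direction of uncertainty.** The set $\{1/2\}\cup\{1/2-1/k:k\ge3\}$ admits an eventually monotone consistent learner. Its mirror image $\{1/2\}\cup\{1/2+1/k:k\ge3\}$ does not.

**Choice of kernel.** Linear one-versus-rest classifiers with rational weights have acceptance regions of finite VC dimension, so Theorem 4(i) applies. Gaussian-kernel classifiers approximate the Bayes rule of every problem. Competing with all of them is the same as $\Theta$-consistency, so Theorem 2 applies.

## 7. Conclusion

We have determined how much additional unlabeled data must be allowed to hurt a consistent learner in the LAC problem. The answer is the explicit quantity $\Delta_K(\Theta)$, which vanishes only when the mixture proportion is known. Our hard problems have rare anchor sets, and the sample sizes at which they cause increases depend on the learner. The lower bounds therefore do not cover models with a known separability margin. Algorithm 1 is optimal in ascent, but we have not optimized its convergence rate.

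## Appendix A. Proofs of Proposition 1 and Proposition 2

*Proof of Proposition 1.* The feature marginal of $(1-\theta)P_{new}$ is $\mu-\theta\nu$. Hence

$$R(g)=\theta-\theta P_{tr}(g(x)=y)+\mu(g\ne nc)-\theta\nu(g\ne nc)=a(g)+\theta b(g).$$

The second equality in (2) follows by substituting $R_t=a+tb$. □

*Proof of Proposition 2.* We use the following result of Bousquet et al. (2022). For every finite label set, there is a randomized supervised learner on $\mathbb R^d$ whose expected error, under every distribution, is non-increasing in the sample size and converges to the Bayes error.

Let $\alpha=1/(1+(K+1)\theta)$. Convert a labeled example $(x,y)$ and an unlabeled point $\tilde x$ into one synthetic example, equal to

- $(\tilde x,nc)$ with probability $\alpha$;
- $(x,y)$ with probability $\alpha\theta$;
- $(x,k)$ with $k$ uniform in $[K]$, with probability $K\alpha\theta$.

The accuracy of any $g$ under the synthetic distribution is

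$$\alpha\big[\mu(g=nc)+\theta P_{tr}(g(x)=y)+\theta\nu(g\ne nc)\big]=\alpha\,[1+\theta-R(g)].$$

The synthetic error is thus an increasing affine function of $R(g)$. Running the supervised learner on $\min(n_l,n_u)$ independent synthetic examples proves the claim. □

## Appendix B. A Steering Lemma

All our lower bounds start from a problem of the following kind.

**Definition 2 (Tied Problem).** Let $Q_0$ have proportion $t$, testing marginal $\mu_0$, and testing posteriors $\eta_y(x)$. It is *tied* if there are disjoint sets $A,T$ of positive $\mu_0$-mass and constants $\beta,\kappa>0$ such that, up to null sets:

- (a) on $A$, the measure $\mu_0$ is atomless and $\eta_{nc}=0$;
- (b) on $T$, we have $\eta_{nc}=\max_{k\in[K]}\eta_k=\beta$;
- (c) outside $T$, we have $|\eta_{nc}-\max_{k\in[K]}\eta_k|\ge\kappa$.

For a tied problem, write $w=\mu_0(T)$, $\tau=\mu_0(\cdot\mid T)$ and $B_0=\{x\notin T:\eta_{nc}<\max_{k\in[K]}\eta_k\}$.

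**Lemma 1.** *Let $Q_0$ be tied, let $0<\theta<t$, and let $s_1,\dots,s_J\in(0,1)$. Let the sets $S_{j,i}$, for $j\in[J]$ and $i\ge1$, be mutually independent under $\tau$, with $\tau(S_{j,i})=s_j$. Put*

$$c_j=\frac\theta t\,R^*(Q_0)+\Big(1-\frac\theta t\Big)\big(\mu_0(B_0)+ws_j\big).$$

*Suppose a learner's curve converges to the Bayes risk on every anchored problem that*

- *has the proportion and training distribution of $Q_0$,*
- *has a testing marginal absolutely continuous with respect to $\mu_0$, and*
- *has a Bayes rule with acceptance region $B_0\cup(T\cap S_{j,i})$ for some $j,i$.*

*Then for all $\epsilon>0$ and $N$ there are integers $N<u_1<\dots<u_J$ with the following property. For any $\ell_j\ge u_j$, there is an anchored problem $Q$ with proportion $\theta$, the training distribution of $Q_0$, and testing marginal $\mu\ll\mu_0$, such that*

$$\mathrm{TV}(\mu,\mu_0)\le\epsilon\qquad\text{and}\qquad|L_Q(\ell_j,u_j)-c_j|\le\epsilon\quad\text{for all }j.$$

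*Proof.* Fix $0<\delta\le\beta$ with $(J(J+3)+3)\delta\le\epsilon$. Note that $\beta\le1/2$. Choose $\gamma_1,\dots,\gamma_J>0$ such that

$$\kappa_j:=\gamma_j\min(s_j,1-s_j)-\sum_{k<j}\gamma_k>0\quad\text{for all }j,\qquad \sum_k\gamma_k\le\delta.$$

To do so, satisfy the first condition recursively and then rescale. Let $\kappa'=\min(\kappa,\kappa_1,\dots,\kappa_J)$.

*Step 1: a tree of problems with proportion $t$.* For $\mathbf i=(i_1,\dots,i_j)$ with $1\le j\le J$, set

$$\phi_{\mathbf i}=1+\mathbb 1_T\sum_{k\le j}\gamma_k\big(s_k-\mathbb 1_{S_{k,i_k}}\big),\qquad d\mu_{\mathbf i}=\phi_{\mathbf i}\,d\mu_0 .$$

Then $\mu_{\mathbf i}$ is a probability measure and $|\phi_{\mathbf i}-1|\le\delta$. The measure $\mu_{\mathbf i}-t\nu$ has $\mu_0$-density $\eta_{nc}+\phi_{\mathbf i}-1$, which is nonnegative and vanishes on $A$. So $(P_{tr},\mu_{\mathbf i},t)$ is an anchored problem $Q_{\mathbf i}$. Its known classes keep the $\mu_0$-densities $\eta_k$.

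We have $\phi_{\mathbf i}-1\le-\kappa_j$ on $T\cap S_{j,i_j}$, and $\phi_{\mathbf i}-1\ge\kappa_j$ on the rest of $T$. Hence the Bayes acceptance region of $Q_{\mathbf i}$ is $B_{\mathbf i}=B_0\cup(T\cap S_{j,i_j})$, and the learner is consistent on $Q_{\mathbf i}$. Moreover, the excess risk $\mathcal E_{\mathbf i}$ on $Q_{\mathbf i}$ satisfies

$$\mathcal E_{\mathbf i}(g)\ge\kappa'\,\mu_0\big(\{g\ne nc\}\,\triangle\,B_{\mathbf i}\big).\tag{4}$$

*Step 2: near-optimality under $t$ determines the risk under $\theta$.* Let $R^0_s$ denote $R_s$ computed with $\mu_0$, and define $F_j(g)=|R^0_\theta(g)-c_j|$. Since $\mu_0\ge\theta\nu$, the quantity $R_\theta^0$ is the risk of a problem, so $F_j\in[0,1]$. For $\mathbf i$ of length $j$, identity (2) gives

$$R^0_\theta(g)-c_j=\frac\theta t\big[R^0_t(g)-R^*(Q_0)\big]+\Big(1-\frac\theta t\Big)\big[\mu_0(g\ne nc)-\mu_0(B_{\mathbf i})\big].$$

Replacing $\mu_0$ by $\mu_{\mathbf i}$ changes every risk by at most $\delta$. So the first bracket lies in $[0,\mathcal E_{\mathbf i}(g)+2\delta]$. Together with (4), this gives

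$$F_j(g)\le2\delta+(1+1/\kappa')\,\mathcal E_{\mathbf i}(g).\tag{5}$$

*Step 3: the sample sizes.* Put $u_0=N$ and $M_1=1$. Given $M_1,\dots,M_j$, let $\mathcal I_j=[M_1]\times\dots\times[M_j]$. This set is finite. By consistency and (5), we can choose $u_j>u_{j-1}$ such that

$$\mathbb E_{Q_{\mathbf i}}F_j(\hat g)\le3\delta\quad\text{at sizes }(\ell,u_j),\ \text{for all }\mathbf i\in\mathcal I_j\text{ and }\ell\ge u_j.\tag{6}$$

Then choose an integer $M_{j+1}\ge2^{u_j}/\delta^2$.

*Step 4: deeper levels are invisible.* Fix $k<J$, $\mathbf i\in\mathcal I_k$ and $n\le u_k$, and write $M=M_{k+1}$. The children of $\mathbf i$ satisfy $d\mu_{(\mathbf i,i)}=(1+v_i)\,d\mu_{\mathbf i}$, where

$$v_i=\mathbb 1_T\,\gamma_{k+1}\big(s_{k+1}-\mathbb 1_{S_{k+1,i}}\big)/\phi_{\mathbf i},\qquad|v_i|\le\frac{\delta}{1-\delta}\le1.$$

Independence under $\tau$ gives $\int v_i\,d\mu_{\mathbf i}=0$, and $\int v_iv_{i'}\,d\mu_{\mathbf i}=0$ for $i\ne i'$. The density of $M^{-1}\sum_{i\le M}\mu_{(\mathbf i,i)}^{\otimes n}$ with respect to $\mu_{\mathbf i}^{\otimes n}$ therefore has mean one and second moment

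$$\frac1{M^2}\sum_{i,i'\le M}\Big(1+\int v_iv_{i'}\,d\mu_{\mathbf i}\Big)^n\le1+\frac{2^n}M\le1+\delta^2.$$

By the Cauchy–Schwarz inequality, the two laws are within $\delta$ in total variation. Appending the labeled sample does not change this distance, whatever its size, because its law is the same in all problems.

Now fix $\ell_j\ge u_j$. Apply this bound with $n=u_j$ at the levels $k=j,\dots,J-1$, and use (6). At sizes $(\ell_j,u_j)$, the average of $\mathbb E_{Q_{\mathbf i}}F_j(\hat g)$ over $\mathbf i\in\mathcal I_J$ is at most $(J+3)\delta$. Summing over $j$ shows that a single $\mathbf i\in\mathcal I_J$ satisfies

$$\mathbb E_{Q_{\mathbf i}}F_j(\hat g)\le J(J+3)\delta\quad\text{at sizes }(\ell_j,u_j),\ \text{for all }j.\tag{7}$$

*Step 5: lowering the proportion.* By (a), there is $A'\subseteq A$ with $0<\mu_0(A')\le\delta/u_J$. Set

$$\mu=\mu_{\mathbf i}+(1-\theta/t)\big(\mu_0(A')\,\tau-\mu_0|_{A'}\big).$$

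On $A'$ we have $\mu_{\mathbf i}=\mu_0=t\nu$, so $\mu=\theta\nu$ there. Elsewhere $\mu\ge\mu_{\mathbf i}\ge\theta\nu$. Thus $Q=(P_{tr},\mu,\theta)$ is an anchored problem.

We have $\mathrm{TV}(\mu^{\otimes u_j},\mu_{\mathbf i}^{\otimes u_j})\le\delta$, so (7) holds under $Q$ with an additional $\delta$. Also $\mathrm{TV}(\mu,\mu_0)\le2\delta$, so the risk on $Q$ differs from $R^0_\theta$ by at most $2\delta$. Therefore $|L_Q(\ell_j,u_j)-c_j|\le(J(J+3)+3)\delta\le\epsilon$. □

## Appendix C. Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* Let $\beta$ be the point of $[\frac1{K+1},\frac12]$ nearest to $1-t$. There are three cases:

$$(\beta,\,w_K(t))=\begin{cases}(\tfrac12,\ 2t), & t\le\tfrac12,\\ (1-t,\ 1), & \tfrac12\le t\le\tfrac K{K+1},\\ (\tfrac1{K+1},\ (K+1)(1-t)), & t\ge\tfrac K{K+1}.\end{cases}$$

In each case, $w_K(t)(1-\beta)=z\le t$ and $w_K(t)\beta\le1-t$.

For $0<w<w_K(t)$, let $\mu_0$ be uniform on each of three disjoint cubes $A,T,Z$, with the positive masses

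$$\mu_0(A)=t-w(1-\beta),\qquad\mu_0(T)=w,\qquad\mu_0(Z)=1-t-w\beta.\tag{8}$$

The label is $1$ on $A$ and $nc$ on $Z$. On $T$, the labels $1$ and $nc$ each have posterior $\beta$. The remaining $1-2\beta$ is shared equally by the other known classes, and each share is at most $\beta$ because $\beta\ge1/(K+1)$. For $K=1$ nothing remains.

This is a tied problem with proportion $t$. It has $\mu_0(B_0)=\mu_0(A)$ and $R^*(Q_0)=w(1-\beta)$. As $s_j$ ranges over $(0,1)$, the value $c_j$ in Lemma 1 ranges over an open interval. The endpoints of this interval converge to those of $I_K(\theta,t)$ as $w\uparrow w_K(t)$. We can therefore choose $w$ and $s_1,\dots,s_J$ with $c_j=r_j$ for all $j$.

To construct independent sets $S_{j,i}\subseteq T$, enumerate the pairs $(j,i)$. At each step, split every box of the current partition of $T$ in the ratio $s_j:1-s_j$, and let $S_{j,i}$ be the union of the first parts. Since $t\in\Theta$, the learner satisfies the hypothesis of Lemma 1, which completes the proof. □

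For the upper bound, let $E_m$ be the event that, at stage $m\ge1$,

$$\sum_C|\hat\mu(C)-\mu(C)|+\sum_{C,k}|\hat P_{tr}(C\times\{k\})-P_{tr}(C\times\{k\})|\le\delta_m,$$

where $C$ ranges over the atoms of $\mathcal B_m$. The left side has expectation at most $2\sqrt{Kq_m/N_m}\le\delta_m^2$. Markov's inequality gives $\Pr(E_m)\ge1-\delta_m$.

**Lemma 2.** *Let $Q\in\mathcal Q_\Theta$. For any choice of $\delta_0\in(0,1)$, the following hold.*

*(i) On $E_m$, we have $t_m\ge\theta$, and $t_m\nu(B)\le\mu(B)+3\delta_m$ for all $B\in\mathcal B_m$.*

*(ii) On $E_m\cap E_{m'}$ with $m<m'$, we have $t_{m'}\le t_m$.*

*(iii) There is a deterministic sequence $\bar t_m\downarrow\theta$ such that $t_m\le\bar t_m$ on $E_m$.*

*Proof.* On $E_m$, the empirical and true values of $t\nu(B)-\mu(B)$ differ by at most $\delta_m$, for all $t\in[0,1]$ and $B\in\mathcal B_m$. Since $\theta\nu\le\mu$, this gives (i).

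For (ii), apply (i) at stage $m'$ to the sets in $\mathcal B_m$. As $3\delta_{m'}+\delta_m\le2\delta_m$, the value $t_{m'}$ is feasible in (3) at stage $m$.

For (iii), let $\bar t_m$ be the minimum of $(\mu(B)+3\delta_m)/\nu(B)$ over $B\in\mathcal B_m$ with $\nu(B)>0$. Every Borel set can be approximated in $(\mu+\nu)$-measure by sets in $\bigcup_m\mathcal B_m$. Identifiability then gives $\bar t_m\downarrow\theta$. □

*Proof of Theorem 2.* For the lower bound, take $\theta<t$ in $\Theta$. Apply Theorem 1 with $J=2$ and $\ell_1=\ell_2=u_2$, choosing $r_1$ and $r_2$ near the left and right endpoints of $I_K(\theta,t)$. The ascent is thus at least $(1-\theta/t)w_K(t)$, and hence at least $\Delta_K(\Theta)$.

For the upper bound, Proposition 2 covers $|\Theta|=1$. Otherwise, consider Algorithm 1 on $Q\in\mathcal Q_\Theta$, and put $e_m=\mathbb E\,R(g_m)$. On $E_m$, every $\mathcal B_m$-measurable $g$ satisfies

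$$R_{t_m}(g_m)\le R_{t_m}(g)+2\delta_m.\tag{9}$$

By (2), it follows that

$$R(g_m)-R(g)\le2\delta_m+(1-\theta/t_m)\,\big(a(g_m)-a(g)\big).\tag{10}$$

*Consistency.* On $E_m$, the right side of (10) is at most $2\delta_m+1-\theta/\bar t_m$, which tends to zero. The minimum risk over $\mathcal B_m$-measurable classifiers tends to $R^*(Q)$. Hence $e_m\to R^*(Q)$. The probability of guessing also vanishes, so the learner is consistent.

*Comparing two stages.* Let $1\le m<m'$ and work on $E_m\cap E_{m'}$. Write $t=t_m$ and $t'=t_{m'}$, so that $t\ge t'\ge\theta$. We bound $a(g_{m'})-a(g_m)$ in three ways. First, it is at most $1$.

Second, the constant classifier $nc$ has $R_{t'}=t'$. By (9) and $b\ge-1$,

$$a(g_{m'})\le R_{t'}(g_{m'})+t'\le2t'+2\delta_{m'}.$$

Third, let $S=\{g_m=nc\}$. Apply (9) to the classifier that predicts $k$ on $S$ and agrees with $g_m$ elsewhere. This gives

$$t\nu(S)+tP_{tr}(S\times\{k\})\le\mu(S)+2\delta_m.$$

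Averaging over $k\in[K]$ yields $t\nu(S)\le\frac K{K+1}\mu(S)+2\delta_m$. By Lemma 2(i), $t\nu(S^c)\le1-\mu(S)+3\delta_m$. Adding the two inequalities and using $t\ge t'$, we obtain

$$1-a(g_m)=\mu(S)\le(K+1)(1-t')+5(K+1)\delta_m.$$

Together the three bounds give $a(g_{m'})-a(g_m)\le w_K(t')+5(K+1)\delta_m$. Since $t'\in\overline\Theta$ and $t'\ge\theta$, continuity gives $(1-\theta/t')w_K(t')\le\Delta$.

Now apply (10) at stage $m'$ with $g=g_m$, and allow for the failure probability $2\delta_m$. We get

$$e_{m'}-e_m\le\Delta+(5K+9)\delta_m.\tag{11}$$

*Comparing with the guess.* The $K$ constant classifiers with a known label have $a=1$ and average risk $1-\theta/K$. So (10) gives $e_{m'}\le1-\theta/K+3\delta_{m'}$. The guess in Algorithm 1 has expected risk $\rho\ge1-\theta/K-\Delta/2$. Thus

$$e_{m'}-\rho\le\Delta/2+3\delta_{m'}.\tag{12}$$

*The ascent.* At stage $m$, the learning curve equals $L_m=2^{-m}\rho+(1-2^{-m})e_m$. For $0\le m<m'$,

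$$L_{m'}-L_m=(1-2^{-m})(e_{m'}-e_m)+(2^{-m}-2^{-m'})(e_{m'}-\rho),\tag{13}$$

where terms with the factor $1-2^{-m}$ are absent if $m=0$. By (11), (12) and the choice of $\delta_0$,

$$L_{m'}-L_m\le\Delta-2^{-m}\Delta/2+(5K+12)\delta_m\le\Delta.$$

The stage is non-decreasing in both sample sizes, which completes the proof. □

## Appendix D. Proof of Theorem 3

*Sufficiency.* Proposition 2 covers $|\Theta|=1$. Otherwise we use Algorithm 1. Fix $Q\in\mathcal Q_\Theta$. By assumption, some interval $(\theta,\theta+\zeta)$ is disjoint from $\overline\Theta$. Lemma 2 then gives $t_m=\theta$ on $E_m$ for all large $m$. By (10), $e_{m+1}-e_m\le3\delta_{m+1}$ for all large $m$.

Next we show that $\rho>R^*(Q)$. By identifiability, some set $B$ has $\mu(B)<\theta(1+1/K)\nu(B)$. Predict on $B$ the known label with the largest training mass there, and predict $nc$ elsewhere. This classifier has risk at most

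$$\theta+\mu(B)-\theta(1+1/K)\nu(B)<\theta.$$

So the constant $nc$, whose risk is $\theta$, is strictly suboptimal. The guess returns it with positive probability, and hence $\rho>R^*(Q)$.

By (13),

$$L_{m+1}-L_m\le3\delta_{m+1}-2^{-m-1}(\rho-e_{m+1}).$$

This is negative for large $m$, because $e_{m+1}\to R^*(Q)$ and $\delta_m=8^{-m}\delta_0$.

*Necessity and genericity.* Let $\theta\in\Theta$ be the limit of a strictly decreasing sequence in $\Theta$. For $N\ge1$, let $U_N$ be the set of $Q\in\mathcal P_\theta$ satisfying both conditions below:

- $L_Q(u',u')-L_Q(u',u)>\epsilon_u$ for some $u'>u\ge N$;
- $P_{te}(B\times\{nc\})<N^{-1}P_{te}(B\times[K])$ for some set $B$.

For fixed sample sizes, $L_Q$ is continuous in total variation. So $U_N$ is open. Every problem in $\bigcap_NU_N$ is identifiable and has the increases asserted in the theorem. By Baire's theorem, it suffices to prove that $U_N$ is dense.

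Fix $Q\in\mathcal P_\theta$ and $\zeta>0$, and choose $t\in\Theta\cap(\theta,\theta+\zeta)$. Approximate $P_{tr}$ and $P_{new}$ within $\zeta$ by distributions $\tilde P_{tr}$ and $\tilde P_{new}$ whose densities are constant on the cubes of a common finite grid and vanish outside it. Take two disjoint cubes $A,T$ outside the grid. Write $\pi_{C,y}$ for the uniform distribution on a cube $C$ with label $y$. For small $p,p'\in(0,\zeta)$, define

$$P^0_{te}=(t-p-p')\tilde P_{tr}+(1-t-p)\tilde P_{new}+p'\pi_{A,1}+p\,(\pi_{T,1}+\pi_{T,nc}).$$

For fixed $p$, on each grid cube of positive mass, at most one value of $p'$ ties the new class with the best known class. Choose $p'$ outside this finite set. The resulting problem $Q_0$ has proportion $t$ and is tied, with $\beta=1/2$ and $w=2p$. Its distance from $Q$ is $O(\zeta)$.

Apply Lemma 1 with $J=2$, $s_1=1/4$ and $s_2=3/4$, using independent sets as in the proof of Theorem 1. Then $h:=c_2-c_1=p(1-\theta/t)>0$. Take the accuracy below $\min(\zeta,h/4)$. Require $u_1\ge N$ to be so large that $\epsilon_{u_1}<h/2$, and set $\ell_1=\ell_2=u_2$. The lemma gives an anchored problem $Q'\in U_N$, with testing marginal $\mu'$.

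The signed measure $P'_{te}-P^0_{te}$ equals $(\theta-t)P^0_{tr}$ on the known labels and $\mu'-\mu_0+(t-\theta)\nu_0$ on the new label. Here $P_{tr}^0$ is the training distribution of $Q_0$, and $\nu_0$ is its marginal. So $Q'$ is within $O(\zeta)$ of $Q$, which proves density. □

## Appendix E. Proof of Theorem 4

*Proof of (i).* Add $\mathcal X$ to $\mathcal S$, which preserves the Glivenko–Cantelli property. Fix an arbitrary $\delta_0\in(0,1)$. We construct a $(\Theta,\mathcal G)$-consistent learner with ascent at most $13\delta_0$. Throughout, samples of different sizes are prefixes of two infinite sequences.

*The candidates.* Train $f:\mathcal X\to[K]$ on the odd-indexed labeled examples with any universally consistent supervised rule. Hold out the even-indexed examples. For $S\in\mathcal S$, let $g_S$ equal $f$ on $S$ and $nc$ elsewhere.

If $g\in\mathcal G$ has acceptance region $S$, then

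$$R(g_S)-R(g)\le\theta\int_S\Big(\max_kP_{tr}(k\mid x)-P_{tr}(f(x)\mid x)\Big)\,d\nu.\tag{14}$$

The right side is at most the excess error of $f$ under $P_{tr}$, whose expectation tends to zero.

*Observable deviation bounds.* Condition on $f$. Compute $\hat a$ and $\hat b$ from the first $n$ unlabeled points and the first $n$ held-out examples, and let

$$D_n=\sup_{S\in\mathcal S}|\hat a(g_S)-a(g_S)|+\sup_{S\in\mathcal S}|\hat b(g_S)-b(g_S)|.$$

Let $\mathfrak R^u_n$ and $\mathfrak R^l_n$ be the empirical Rademacher complexities of $\mathcal S$ on these two sets of inputs.

We use Theorem 3.1 of Mohri et al. (2012). For a class of $[0,1]$-valued functions, with probability at least $1-p$, the one-sided uniform deviation is at most twice the empirical Rademacher complexity plus $3\sqrt{\log(2/p)/(2n)}$. Here

$$b(g_S)=1-\mathbb E_{P_{tr}}\big[\mathbb 1_S(x)\,(1+\mathbb 1(f(x)=y))\big].$$

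By the contraction inequality, the functions inside this expectation have empirical complexity at most $2\mathfrak R^l_n$. Define

$$V_{n,m}=2\mathfrak R^u_n+4\mathfrak R^l_n+9\sqrt{\frac{\log(16n^2/\delta_m)}{2n}}.$$

A union bound shows that $E'_m=\{D_n\le V_{n,m}\text{ for all }n\}$ has probability at least $1-\delta_m$.

The desymmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.6) gives $\mathbb E\,\mathfrak R_n\le2\,\mathbb E\sup_S|\hat P(S)-P(S)|+n^{-1/2}$ for either sample. Hence $V_{n,m}\to0$ in probability as $n\to\infty$.

*The learner.* Compute $t_m$ by (3) from the held-out and unlabeled data, with $E_m$ defined accordingly. Put $N'_0=0$. Let $N'_m$ be the first $n>\max(N'_{m-1},N_m)$ with $V_{n,m}\le\delta_m$. These times are almost surely finite and do not depend on $f$.

Set $\sigma_m=t_m+2^{-m}\le2$ and $h_0=f$. For $m\ge1$, let $h_m$ be the first $g_S$, in a fixed enumeration of $\mathcal S$, that minimizes $\hat R_{\sigma_m}$ up to $\delta_m$ on the first $N'_m$ points. The learner returns $h_m$ for the largest $m$ with $N'_m\le\min(n_u,\lfloor n_l/2\rfloor)$. On $E'_m$,

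$$R_{\sigma_m}(h_m)\le\inf_{S}R_{\sigma_m}(g_S)+5\delta_m.\tag{15}$$

*Consistency.* On $E_m\cap E'_m$, inequality (15) and Lemma 2 give

$$R(h_m)\le\inf_SR(g_S)+5\delta_m+2(\bar t_m+2^{-m}-\theta).$$

For any $m_0$, these events hold for all $m\ge m_0$ with probability at least $1-2\sum_{m\ge m_0}\delta_m$. The stage in use tends to infinity almost surely. Letting the sample sizes and then $m_0$ tend to infinity, and using (14), proves $(\Theta,\mathcal G)$-consistency.

*The ascent.* Fix $n_l$, and hence $f$. The event $G=\bigcap_{m\ge1}(E_m\cap E'_m)$ has probability at least $1-\delta_0$. Work on $G$, and for $1\le m<m'$ consider the affine function

$$H(s)=R_s(h_{m'})-R_s(h_m).$$

By (15), $H(\sigma_m)\ge-5\delta_m$ and $H(\sigma_{m'})\le5\delta_m$. By Lemma 2(ii), $\sigma_m-\sigma_{m'}\ge2^{-m-1}$. The slope of $H$ is therefore at least $-20\cdot2^m\delta_m$. Since $0\le\sigma_{m'}-\theta\le2$,

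$$R(h_{m'})-R(h_m)=H(\theta)\le5\delta_m+40\cdot2^m\delta_m\le12\delta_0.$$

For $m=0$ we have $a(h_0)=1$, so (2) and (15) give $R(h_{m'})-R(h_0)\le5\delta_{m'}\le12\delta_0$.

The stage is non-decreasing in $n_u$. Adding the failure probability of $G$ shows that the ascent is at most $13\delta_0$. □

*Proof of (ii).* Every $\Theta$-consistent learner is $(\Theta,\mathcal G)$-consistent, so the upper bound follows from Theorem 2. For the lower bound we use two known facts.

- If a countable family of Borel sets in a standard Borel space is not universal Glivenko–Cantelli, it contains a sequence $S_1,S_2,\dots$ for which $x\mapsto(\mathbb 1_{S_n}(x))_n$ maps onto $\{0,1\}^{\mathbb N}$ (van Handel, 2013).
- A Borel surjection between standard Borel spaces has a universally measurable right inverse, by the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1). Every distribution on the target is therefore the image of a distribution on the source.

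Reindex the sequence as $S_{j,i}$, with $0\le j\le2$ and $i\ge1$. By the two facts, we may prescribe the joint law of the indicators of these sets arbitrarily.

Let $A$ be the intersection of all $S_{j,i}$ with $j\in\{1,2\}$. Let $Z$ be the complement of their union, and let $T=\mathcal X\setminus(A\cup Z)$. Given $s_1,s_2\in(0,1)$, choose three distributions:

- On $A$, choose one under which the sets $S_{0,i}$ are independent with probability $1/2$. It is atomless.
- On $Z$, choose any distribution.
- Choose $\tau$ under which the sets $S_{j,i}$, $j\in\{1,2\}$, are independent with probabilities $s_j$. It is concentrated on $T$.

Fix $\theta<t$ in $\Theta$; if there is no such pair, the claim is trivial. Take $\beta=1/(K+1)$ and

$$0<w<w^\circ:=\min\{(K+1)t/K,\ (K+1)(1-t)\}.$$

Mix the three distributions with the masses in (8), which are positive. Let the label be uniform on $[K]$ in $A$, uniform on all $K+1$ labels in $T$, and $nc$ in $Z$. This is a tied problem with proportion $t$.

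Up to $\mu_0$-null sets, $B_0\cup(T\cap S_{j,i})=S_{j,i}$. Under $P_{tr}$ the label is uniform and independent of $x$, so the risk of a classifier depends only on its acceptance region. Consequently, $\mathcal G$ contains a Bayes rule for every problem in the hypothesis of Lemma 1, and every $(\Theta,\mathcal G)$-consistent learner satisfies that hypothesis.

Apply the lemma with $J=2$ and $\ell_1=\ell_2=u_2$. The ascent is at least $(1-\theta/t)\,w\,(s_2-s_1)$. Let $s_1\downarrow0$, $s_2\uparrow1$ and $w\uparrow w^\circ$. Since $w^\circ\ge\frac{K+1}{2K}w_K(t)$, taking the supremum over $\theta<t$ in $\Theta$ completes the proof. □
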